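\documentclass[a4paper,12pt,conference,onecolumn]{IEEEtran}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\users}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Off}{\Omega^{\mathrm{off}}}
\newcommand{\On}{\Omega^{\mathrm{on}}}

\title{On the Worst-Case Value of Foresight for Finite Energy Storage Systems in Renewable Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an incentive-based renewable energy community, storage units are charged from the renewable surplus of their owners and are coordinated to increase the energy shared among the members. If capacities are unlimited, the optimal schedule is known explicitly and depends only on community-level profiles. This paper determines how much of the optimal saving can be secured when capacities are finite and the future is unknown. We assume constant tariffs, a common storage efficiency, and an incentive large enough to make storage profitable. The largest fraction of the hindsight saving that causal control can guarantee in all communities, up to a term independent of the horizon, is exactly $1/(1+K)$. The constant $K$ is explicit and lies between $H^2$ and $2H^2$, where $H$ is the number of successive round trips whose losses are paid for by the incentive. A memoryless controller attains this fraction without forecasts. No controller guarantees more, even if it knows the future community-level profiles exactly and all the units are identical, always connected and free of power limits. With $\nu$ times the capacity of the benchmark, the exact fraction is $\nu/(\nu+K)$.
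\end{abstract}

\section{Introduction}
Renewable energy communities (RECs) are among the instruments by which the European Union encourages the local use of renewable generation. Under the Italian scheme, a community is rewarded in each period for the minimum between its total demand and its total renewable injection \cite{stentati}. Storage units raise this reward by moving generation towards the periods of deficit. They belong to individual members, and each of them can be charged only from the surplus of its owner.

The starting point of this paper is the work of Zanvettor, Casini and Vicino \cite{zcv}. For units of unlimited capacity, they show that storage is profitable only if the incentive exceeds a threshold, that the units should act as a single one, and that the optimal schedule is an explicit function of community-level profiles. They indicate uncertain load and generation as a topic for further work. Commands for the individual units are derived in \cite{zcv24}, the robustness of the explicit solution is investigated in \cite{zcv26}, and a robust optimization model is proposed in \cite{nammouchi}. For general storage fleets, the usefulness of charging one unit while discharging another is discussed in \cite{zachary}, and obstacles to causal dispatch are described in \cite{angeli,li}. Online storage controllers with performance bounds are given in \cite{qin,kim}, while trading at random prices is compared with hindsight in \cite{correa}.

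The closest tight results known to us concern the throughput of lossless packet buffers. For several finite queues with one output, the optimal fraction in the fractional model is $1-1/e$ \cite{azar,bienkowski}. In a network of $n$ finite buffers whose links are scheduled by an adversary, it is of order $1/n$ \cite{bunn}. Neither result covers a REC. Here the units compete for a common surplus, each transfer loses energy, and every unit may be able to deliver to the community at all times.

\subsection*{Contribution}
We add finite capacities to the model of \cite{zcv} and find the exact worst-case value of foresight. As in that work, the selling price $c^s$ and the incentive $k$ are constant, the units have a common efficiency $\eta$, and the net profiles of the members are data. Let $H$ be the largest integer such that $B=\eta^{2H}(c^s+k)>c^s$. Storage can be profitable only if $H\ge1$, and in this case we set
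\begin{equation}\label{eq:K}
K=H^2+(H-1)^2\,\frac{c^s-\eta^2B}{B-\eta^2c^s}.
\end{equation}
The main results are the following.
\begin{itemize}
\item An explicit controller, which uses only present data, earns the fraction $1/(1+K)$ of the hindsight saving, minus at most the incentive on one full charge of the fleet. This holds for arbitrary capacities, profiles and power limits (Theorem~\ref{th:controller}).
\item No larger fraction can be guaranteed in all communities, even with identical units and no power limits. This remains true if the controller knows the probability law of the individual profiles and the exact future of all the community-level profiles (Theorem~\ref{th:limit}).
\end{itemize}
Thus, the forecasts which yield the full optimum for unlimited capacities add nothing to the worst-case guarantee for finite ones. The optimal fraction is $1/2$ if $H=1$, and for fixed tariffs it is of order $(1-\eta)^2$ as $\eta\to1$. Both theorems allow the controller to have larger units than the benchmark, so they also give the exact oversizing needed to guarantee any prescribed fraction below one.

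Some ingredients are borrowed. Decisions driven by a function of the state of charge are typical of Lyapunov methods \cite{qin}. An internal price which balances a community is used in \cite{alahmed}. The analysis of the controller follows the online primal-dual method \cite{buchbinder}, and hiding the useful resources in a random subset goes back to online matching \cite{kvv}. To our knowledge, formula \eqref{eq:K}, the control curve attaining it and the matching construction are new.

\subsection*{Paper organization}
Section~\ref{sec:formulation} describes the community and states the problem. Section~\ref{sec:optimization} presents the controller and proves its optimality. Section~\ref{sec:results} evaluates the formulas on two examples, and Section~\ref{sec:conclusion} concludes the paper.

\subsection*{Notation}
We write $[a]^+=\max\{a,0\}$ and denote expectation by $\Ex$. The superscript $^*$ refers to a schedule which is optimal in hindsight.

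\section{Problem Formulation}\label{sec:formulation}
Consider the periods $\cT=\{0,\dots,T-1\}$ and a finite set $\users$ of members. Let $\rho_u(t)$ be the generation minus the load of member $u$ in period $t$. As in the optimization problem of \cite{zcv}, any balancing of a prosumer's own load is already included in this profile. The community demand, generation and deficit are
\[
L(t)=\sum_{u\in\users}[-\rho_u(t)]^+,\qquad R(t)=\sum_{u\in\users}[\rho_u(t)]^+,\qquad D(t)=L(t)-R(t).
\]

Each member in a subset $\users_s$ puts an initially empty storage unit at the disposal of the community. Charging and discharging both have efficiency $\eta\in(0,1)$, and we set $\beta=\eta^2$. Let $x_u(t)$ be the stored energy divided by $\eta$, and let $C_u>0$ be the capacity on the same scale. The charged and discharged energies $e^c_u(t)$ and $e^d_u(t)$ satisfy
\begin{align}
&x_u(t+1)=x_u(t)+e^c_u(t)-e^d_u(t)/\beta,\qquad x_u(0)=0,\label{eq:dyn}\\
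&0\le e^c_u(t)\le\overline e^c_u(t),\qquad 0\le e^d_u(t)\le\min\{\overline e^d_u(t),\beta x_u(t)\},\label{eq:rates}\\
&x_u(t+1)\le C_u.\label{eq:cap}
\end{align}
The bounds $\overline e^c_u(t)\in[0,[\rho_u(t)]^+]$ and $\overline e^d_u(t)\in[0,\infty]$ are regarded as part of the profiles. We say that there are \emph{no power limits} if $\overline e^c_u(t)=[\rho_u(t)]^+$ and $\overline e^d_u(t)=\infty$. In this case, \eqref{eq:cap} is the only constraint added to those of \cite{zcv}. The sums of $e^c_u$, $e^d_u$ and $\overline e^c_u$ over $\users_s$ are denoted by $E^c$, $E^d$ and $\overline E^c$.

\subsection{Community saving}
Let $c^p$ be the purchase price, $c^s>0$ the selling price and $k>0$ the incentive. Set
\[
m=c^s,\qquad M=c^s+k.
\]
If the net storage injection is $y=E^d-E^c$, the community pays $c^pL-c^s(R+y)-k\min\{L,R+y\}$. Compared with leaving the units idle, in period $t$ it saves
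\[
f_t(y)=my+k\big(\min\{D(t),y\}-\min\{D(t),0\}\big).
\]
This function has slope $M$ to the left of $D(t)$ and slope $m$ to the right. Hence, for all $y$ and all $\lambda\in[m,M]$,
\begin{equation}\label{eq:conj}
f_t(y)-\lambda y\le\psi(D(t),\lambda),\qquad \psi(D,\lambda):=(M-\lambda)[D]^++(\lambda-m)[-D]^+ .
\end{equation}
Equality holds in each of the following three cases:
\begin{equation}\label{eq:clear}
y=D(t);\qquad y\ge D(t)\text{ and }\lambda=m;\qquad y\le D(t)\text{ and }\lambda=M.
\end{equation}

The energy left at time $T$ is credited at the selling price, so the total saving is
\[
\Gamma=\sum_{t\in\cT}f_t(y(t))+\beta m\sum_{u\in\users_s}x_u(T).
\]
Without power limits, this amounts to requiring empty units, as in \cite{zcv}, after one more period with no load and no generation. By \eqref{eq:dyn}, one can also write
\begin{equation}\label{eq:saving}
\Gamma=k\sum_{t\in\cT}\big(\min\{D(t),y(t)\}-\min\{D(t),0\}\big)-m(1-\beta)\sum_{t\in\cT}E^c(t).
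\end{equation}
The first sum is at most $\sum_tE^d(t)\le\beta\sum_tE^c(t)$. So no saving is possible if $\beta M\le m$, which is the threshold of \cite[Proposition~2]{zcv}. From now on we assume $\beta M>m$.

\subsection{Causal operation}
Let $\Gamma^*$ be the maximum of $\Gamma$ subject to \eqref{eq:dyn}--\eqref{eq:cap} when all the profiles are known. A \emph{causal controller} chooses the commands of period $t$ from the profiles up to and including that period, possibly at random. To study oversizing, we fix $\nu>0$ and give the controller the capacities $\nu C_u$, whereas $\Gamma^*$ always refers to $C_u$. The basic case is $\nu=1$.

A control method \emph{guarantees the fraction} $\gamma'$ if, for every set of members and capacities, there is a constant $c$ such that
\[
\Ex[\Gamma]\ge\gamma'\,\Gamma^*-c\qquad\text{for all horizons and all profiles.}
\]
The constant accounts for the energy which has been stored but not yet used when the horizon ends.

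\begin{problem}\label{pb:main}
Given $c^s$, $k$, $\eta$ and $\nu$, find the largest fraction guaranteed by causal control, and a controller attaining it.
\end{problem}

\section{Optimal Causal Storage Operation}\label{sec:optimization}
One unit of surplus which goes through $h$ storage units before meeting a deficit earns $\beta^hM-m$. Accordingly, let
\[
H=\max\{h\ge1:\beta^hM>m\},\qquad B=\beta^HM\in(m,m/\beta],
\]
and
\begin{equation}\label{eq:gamma}
K=H^2+(H-1)^2\,\frac{m/\beta-B}{B/\beta-m},\qquad \gamma=\frac{\nu}{\nu+K}.
\end{equation}
This is the constant in \eqref{eq:K}. The fraction multiplying $(H-1)^2$ lies in $[0,1)$, so $H^2\le K<2H^2$. We will show that $\gamma$ is the answer to Problem~\ref{pb:main}.

With unlimited capacities, an optimal schedule never charges when $L(t)\ge R(t)$ \cite[Theorem~1]{zcv}, and energy never goes through two units. The next proposition shows that this rule must be abandoned.

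\begin{proposition}\label{prop:cross}
Let $H\ge2$. There are instances with two units and no power limits in which $\Gamma^*$ is arbitrarily large, whereas $\Gamma\le\beta k$ for every schedule which satisfies \eqref{eq:dyn}--\eqref{eq:cap} and never charges when $L(t)\ge R(t)$.
\end{proposition}
\begin{proof}
Take one consumer and two producers with $C_1=1$ and $C_2=\beta N$. Repeat the following two periods $N$ times. In the first, producer~1 generates $1$ and there is no load. In the second, producer~2 generates $\beta$ and the load is $\beta$. Finish with a period of load $\beta^2N$ and no generation.

One can fill unit~1 in the first period of each pair, discharge it in the second while charging unit~2, and empty unit~2 at the end. This saves $N(\beta^2M-m)$. Under the stated rule, unit~2 is never charged, and \eqref{eq:saving} gives $\Gamma\le\beta k$.
\end{proof}

\subsection{A controller without forecasts}
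For $\lambda\in[m,M]$, let $i=i(\lambda)$ be the number of integers $h\ge1$ with $\beta^h\lambda>m$, and let $j=j(\lambda)$ be the number of those with $\lambda<\beta^hM$. They count the round trips which fit below and above the price $\lambda$. Define
\[
\pi(\lambda)=\frac{j\,\beta^{-i}m+i\,\beta^{j}M}{i+j},
\]
with $\pi(\lambda)=\lambda$ if $i=j=0$, and set
\[
\delta(p)=\beta\,\pi(p/\beta)-\pi(p),\qquad m<p<\beta M.
\]

\begin{lemma}\label{lem:pi}
The function $\pi$ is nondecreasing, with $\pi(m)=m$ and $\pi(M)=M$. The function $\delta$ is positive and piecewise constant, and $\int_m^{\beta M}dp/\delta(p)=K$.
\end{lemma}
\begin{proof}
One has $\beta^{-i}m\le\lambda\le\beta^jM$. As $\lambda$ grows, $i$ does not decrease and $j$ does not increase. So $\beta^{-i}m$, $\beta^jM$ and the weight $i/(i+j)$ of the larger of them are all nondecreasing. If $i=j=0$ on some interval, then $\pi=m$ to its left and $\pi=M$ to its right. This proves monotonicity. The endpoint values follow from $i(m)=j(M)=0$.

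For $m<p<\beta M$ one has $j\ge1$, and passing from $p$ to $p/\beta$ turns $(i,j)$ into $(i+1,j-1)$. Therefore
\[
\delta(p)=\frac{\beta^jM-\beta^{-i}m}{i+j}>0 .
\]
Write $p=\beta^{-i}\xi$ with $\xi\in(m,m/\beta]$. Then $h=i+j$ equals $H$ if $\xi<B$ and $H-1$ otherwise. For a given $\xi$, the index $i$ takes the $h$ values $0,\dots,h-1$, and for each of them $dp/\delta(p)=h\,d\xi/(\beta^hM-m)$. Hence the integral is
\[
H^2\,\frac{B-m}{B-m}+(H-1)^2\,\frac{m/\beta-B}{B/\beta-m}=K.\qedhere
\]
\end{proof}

Define the \emph{target curve}
\begin{equation}\label{eq:theta}
\theta(p)=\frac1K\int_p^{\beta M}\frac{dp'}{\delta(p')},\qquad m\le p\le\beta M.
\end{equation}
It is continuous, piecewise linear and strictly decreasing from $1$ to $0$. Extend it by $1$ for $p<m$ and by $0$ for $p>\beta M$. Given an internal price $\lambda\in[m,M]$, the commands of unit $u$ are
\begin{equation}\label{eq:control}
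\begin{aligned}
e^c_u(t)&=\min\big\{\overline e^c_u(t),\,[\nu C_u\theta(\lambda)-x_u(t)]^+\big\},\\
e^d_u(t)&=\min\big\{\overline e^d_u(t),\,\beta\,[x_u(t)-\nu C_u\theta(\beta\lambda)]^+\big\}.
\end{aligned}
\end{equation}
These commands are feasible. Since $\theta(\lambda)\le\theta(\beta\lambda)$, at most one of them is positive.

The resulting net injection $y$ is continuous and nondecreasing in $\lambda$. By the intermediate value theorem, there is a price $\lambda(t)$ at which \eqref{eq:clear} holds. The controller finds such a price and applies \eqref{eq:control}. Notice that it may charge some units while discharging others.

Along the trajectory of the controller, define $p_u(t)\in[m,\beta M]$ by $x_u(t)=\nu C_u\theta(p_u(t))$, and let
\begin{align*}
g_u(t)={}&\big(p_u(t+1)-\lambda(t)\big)e^c_u(t)+\big(\lambda(t)-p_u(t+1)/\beta\big)e^d_u(t)\\
&+C_u\,[p_u(t+1)-p_u(t)]^+ .
\end{align*}
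These quantities provide a bound on the hindsight optimum.

\begin{lemma}\label{lem:dual}
It holds that
\[
\Gamma^*\le\sum_{t\in\cT}\Big(\psi(D(t),\lambda(t))+\sum_{u\in\users_s}g_u(t)\Big).
\]
\end{lemma}
\begin{proof}
Fix $u$ and $t$, drop them from the notation, and write $\hat p=p_u(t+1)$. By \eqref{eq:control}, a unit never moves past its target, and it stops short only when the bound $\overline e^c$ or $\overline e^d$ is active. Thus
\begin{equation}\label{eq:slack}
\begin{aligned}
e^c>0&\ \Rightarrow\ \hat p\ge\lambda, &\qquad \hat p>\lambda&\ \Rightarrow\ e^c=\overline e^c,\\
e^d>0&\ \Rightarrow\ \hat p\le\beta\lambda, & \hat p<\beta\lambda&\ \Rightarrow\ e^d=\overline e^d .
\end{aligned}
\end{equation}
So the commands maximize $(\hat p-\lambda)e^c+(\lambda-\hat p/\beta)e^d$ over $0\le e^c\le\overline e^c$, $0\le e^d\le\overline e^d$. Applying this to the optimal schedule and using \eqref{eq:dyn} gives
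\[
\lambda(e^{d*}-e^{c*})\le(\hat p-\lambda)e^c+(\lambda-\hat p/\beta)e^d-\hat p\,\big(x^*_u(t+1)-x^*_u(t)\big).
\]
Since $x_u^*(0)=0$, the last terms, taken with their sign, add up over $\cT$ to
\[
\sum_{t\in\cT}x^*_u(t)\big(p_u(t+1)-p_u(t)\big)-p_u(T)x^*_u(T).
\]
This is at most $\sum_tC_u[p_u(t+1)-p_u(t)]^+-\beta m\,x^*_u(T)$. The claim follows by summing over $u$ and using \eqref{eq:conj}.
\end{proof}

\begin{theorem}\label{th:controller}
Let $\beta M>m$. For all capacities, horizons, profiles and power limits, the controller \eqref{eq:control} satisfies
\[
\Gamma\ \ge\ \gamma\,\Gamma^*-\beta k\sum_{u\in\users_s}x_u(T)\ \ge\ \gamma\,\Gamma^*-\beta k\nu\sum_{u\in\users_s}C_u .
\]
\end{theorem}
\begin{proof}
Let $\Phi(\lambda)=\gamma\lambda+(1-\gamma)\pi(\lambda)$. By Lemma~\ref{lem:pi} and the definition of $\delta$,
\begin{equation}\label{eq:Phi}
\Phi(\lambda')-\Phi(\lambda)\ge\gamma(\lambda'-\lambda)\ \text{ if }\lambda'\ge\lambda,\qquad
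\beta\Phi(p/\beta)-\Phi(p)=(1-\gamma)\delta(p).
\end{equation}
For a given unit, let $p(\xi)\in[m,\beta M]$ solve $\xi=\nu C_u\theta(p)$, and define $V_u(x)=\int_0^x\Phi(p(\xi))\,d\xi$. Fix a period, denote the values at its end by a hat, and let $\Delta V_u=V_u(\hat x_u)-V_u(x_u)$. We claim that
\begin{equation}\label{eq:unit}
\Phi(\lambda)(e^d_u-e^c_u)+\Delta V_u\ge\gamma\,g_u .
\end{equation}
Both sides vanish if the unit is idle. If it charges, then $p(\xi)\ge\hat p_u\ge\lambda$ on $[x_u,\hat x_u]$ by \eqref{eq:slack}, and the left side is
\[
\int_{x_u}^{\hat x_u}\big(\Phi(p(\xi))-\Phi(\lambda)\big)d\xi\ge\gamma(\hat p_u-\lambda)e^c_u=\gamma g_u .
\]
If it discharges, then $p(\xi)\le\hat p_u\le\beta\lambda$ on $[\hat x_u,x_u]$. By both parts of \eqref{eq:Phi}, the left side is
\begin{align*}
\int_{\hat x_u}^{x_u}\big(\beta\Phi(\lambda)-\Phi(p(\xi))\big)d\xi
&\ge\gamma(\beta\lambda-\hat p_u)\frac{e^d_u}{\beta}+(1-\gamma)\int_{\hat x_u}^{x_u}\delta(p(\xi))\,d\xi .
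\end{align*}
By \eqref{eq:theta}, the last integral equals $\nu C_u(\hat p_u-p_u)/K$. Since $(1-\gamma)\nu/K=\gamma$, the right side is $\gamma g_u$, and \eqref{eq:unit} is proved.

The pair $(y,\lambda)$ satisfies \eqref{eq:clear}. So does $(y,\pi(\lambda))$, because $\pi$ fixes $m$ and $M$. Hence
\[
f_t(y)-\Phi(\lambda)y=\gamma\,\psi(D,\lambda)+(1-\gamma)\,\psi(D,\pi(\lambda))\ge\gamma\,\psi(D,\lambda).
\]
Add \eqref{eq:unit} for all the units and sum over $\cT$. By Lemma~\ref{lem:dual},
\[
\sum_{t\in\cT}f_t(y(t))+\sum_{u\in\users_s}V_u(x_u(T))\ge\gamma\,\Gamma^* .
\]
Finally, $\Phi(p)\le\beta\Phi(p/\beta)\le\beta M$ for $m<p<\beta M$, so that $V_u(x)\le\beta mx+\beta kx$. This gives the statement.
\end{proof}

\subsection{Optimality of the controller}
We now construct communities in which the total generation is deterministic, but the members who provide it are random. The producers move at random among finitely many classes, and each class assigns a value to stored energy. The expected value stays almost constant in most moves, so a causal controller gains little by holding energy. A schedule with foresight knows which producers are about to move to a higher value.

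A \emph{pattern} consists of the following objects.
\begin{itemize}
\item A finite set $\cQ$ of classes. Class $q$ has a value $v_q$ and a type $o_q\in\{0,1\}$. Type $0$ is called empty and type $1$ full.
\item Flows $\omega_{qq'}\ge0$ which are balanced: $\sum_{q'}\omega_{qq'}=\sum_{q'}\omega_{q'q}=:\mu_q>0$.
\item A partition of $\cQ$ into \emph{sessions} $\cQ_j$, with prices $\phi_j\in[m,M]$, such that every $q\in\cQ_j$ satisfies
\begin{equation}\label{eq:adm}
v_q\ge\beta\phi_j,\qquad\text{and}\qquad v_q\le\phi_j\ \text{ if }o_q=0 .
\end{equation}
\end{itemize}
The net injection of a session and the drift of a class are
\[
y_j=\sum_{q\in\cQ_j}\sum_{q'}\omega_{qq'}\big(\beta[o_q-o_{q'}]^+-[o_{q'}-o_q]^+\big),\qquad
d(q)=\sum_{q'}\omega_{qq'}(v_{q'}-v_q).
\]
Moreover, set
\[
\Off=\sum_j\big(M[y_j]^+-m[-y_j]^+\big),\qquad
\On=\sum_j\psi(y_j,\phi_j)+\nu\sum_{q}[d(q)]^+ .
\]

Two lemmas are needed. The first turns a pattern into a community. The difficulty is that every unit may discharge in every period, including the units whose energy has a low value. This is overcome by running the sessions on widely separated scales.

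\begin{lemma}\label{lem:realize}
Let $\gamma'>0$, and suppose that some pattern satisfies $\On<\gamma'\Off$. Then there are a community, random profiles and constants $c_1,c_2>0$ such that:
\begin{enumerate}
\item[(i)] the members are one consumer and finitely many producers, each producer having $C_u=1$, generation in $\{0,1\}$ and no power limits;
\item[(ii)] the sequences $L(t)$ and $R(t)=\overline E^c(t)$ are deterministic;
\item[(iii)] $\Ex[\Gamma]\le\gamma'\,\Ex[\Gamma^*]-c_1T+c_2$ for every horizon $T$ and every causal controller, which may depend on $T$ and on the law of the profiles.
\end{enumerate}
\end{lemma}
\begin{proof}
The balanced nonnegative flows form a rational polyhedral cone, in which rational points are dense. Both $\On$ and $\Off$ are continuous and positively homogeneous in the flows. So we may assume that the flows are integers. Number the sessions $1,\dots,J$ so that $\phi_1\le\dots\le\phi_J$. Let $\mu=\sum_q\mu_q$, and choose a positive integer $N$ such that
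\begin{equation}\label{eq:N}
\On+M\nu\mu/N<\gamma'\Off .
\end{equation}

\emph{Profiles.} Place $\mu_qN^j$ producers in each class $q\in\cQ_j$. In period $0$, every producer generates $1$ and there is no load. Then proceed in rounds $\tau=0,1,2,\dots$. Round $\tau$ contains one period for each session $j$ such that $N^j$ divides $\tau$, in increasing order of $j$. A round may contain no period.

In a period of session $j$, the producers in the empty classes of $\cQ_j$ generate $1$, and all the others generate $0$. The load is $L=R+N^jy_j$. It is nonnegative because $-y_j$ is at most the total outflow of these empty classes. All the producers in the classes of $\cQ_j$ are then \emph{marked}.

At the end of every round, choose uniformly at random, among the marked producers of each class $q$, disjoint sets of sizes $\omega_{qq'}$, $q'\in\cQ$. Move each set to the corresponding class $q'$ and remove its marks.

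Since the flows are balanced, the class sizes never change, which proves (ii). Two consecutive periods of session $j$ are $N^j$ rounds apart. In between, a class $q\in\cQ_j$ loses exactly its $\mu_qN^j$ marked producers, and $\omega_{qq'}N^j$ of them go to $q'$. In particular, the process is well defined.

\emph{Hindsight.} Fix all the random choices. In period $0$, fill the units in the full classes. In a period of session $j$, bring each unit in the classes of $\cQ_j$ to the level $o_{q'}$, where $q'$ is its next class. Leave the other units idle. By induction, a unit of class $q\in\cQ_j$ starts this period at level $o_q$, so the schedule is feasible. Its net injection is $N^jy_j=D$, and it saves $N^j(M[y_j]^+-m[-y_j]^+)$. Call a block of $N^J$ rounds a \emph{cycle}. The schedule saves $N^J\Off$ per cycle.

\emph{Causal control.} We may let the controller observe all past random choices. Let $q(u)$ be the current class of $u$, and let $V=\sum_uv_{q(u)}x_u$. By \eqref{eq:dyn} and \eqref{eq:conj}, in a period of session $j$,
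\[
f_t(y)+\Delta V\le N^j\psi(y_j,\phi_j)+\sum_u(v_{q(u)}-\phi_j)e^c_u+\sum_u(\phi_j-v_{q(u)}/\beta)e^d_u .
\]
Only the empty classes of $\cQ_j$ can charge, so the first sum is nonpositive by \eqref{eq:adm}. Again by \eqref{eq:adm}, a term of the second sum can be positive only if $q(u)$ belongs to a session $j'<j$. There are at most $\mu N^{j-1}$ such producers, and each contributes at most $M\nu$. Thus
\begin{equation}\label{eq:session}
f_t(y)+\Delta V\le N^j\psi(y_j,\phi_j)+M\nu\,n_j,
\end{equation}
where $n_j=\sum_{j'<j}\sum_{q\in\cQ_{j'}}\mu_qN^{j'}$ is their exact number. Enlarging $N$ by one, which preserves \eqref{eq:N} with $N-1$ in place of $N$, we may use
\[
\sum_j\frac{n_j}{N^j}\le\frac{\mu}{N-1},\qquad \On+\frac{M\nu\mu}{N-1}<\gamma'\Off .
\]

At the end of a round, suppose that class $q$ has $r_q$ marked producers. Given the past, each of them moves to $q'$ with probability $\omega_{qq'}/r_q$. Since $0\le x_u\le\nu$, the conditional expected change of $V$ is
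\begin{equation}\label{eq:draw}
\sum_q\frac{d(q)}{r_q}\sum_{u\text{ marked in }q}x_u\le\nu\sum_q[d(q)]^+ .
\end{equation}
Session $j$ occurs $N^{J-j}$ times per cycle. By \eqref{eq:session} and \eqref{eq:draw}, the expected saving plus the expected change of $V$ in a cycle is at most $N^J\big(\On+M\nu\mu/(N-1)\big)$. This is strictly less than $\gamma'N^J\Off$.

All cycles have the same number of periods. The function $V$, the terminal credit, and the savings in period $0$ and in an incomplete cycle are bounded independently of $T$ and of the controller. This proves (iii).
\end{proof}

The second lemma provides patterns whose ratio approaches $\gamma$.

\begin{lemma}\label{lem:pattern}
For every $\gamma'>\gamma$ there is a pattern with $\On<\gamma'\Off$.
\end{lemma}
\begin{proof}
Fix an integer $n\ge2$ and set
\[
P=4n,\qquad Z=(H-1)P+n,\qquad Y=Z+P+1 .
\]
The constants in $O(\cdot)$ do not depend on $n$. We assume $H\ge2$ and treat $H=1$ at the end.

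\emph{Step 1: prices.} Let
\[
\sigma'=(1-\gamma)\frac{B-m}{H},\qquad \sigma''=(1-\gamma)\frac{B/\beta-m}{H-1}.
\]
These numbers satisfy
\begin{equation}\label{eq:sig}
(H-1)(\sigma''-\sigma'/\beta)=(1-\gamma)(m/\beta-m)+\sigma'/\beta,
\end{equation}
so $\sigma''>\sigma'/\beta>\sigma'>0$. For $z=0,n,2n,3n$, let $(\lambda_z,\sigma_z)$ be, respectively,
\[
(m,\sigma'),\qquad(B,\sigma'),\qquad(B,\sigma''),\qquad(m/\beta,\sigma''),
\]
and let $\phi_z=\gamma\lambda_z+(1-\gamma)m$. Extend the three sequences to the multiples of $n$ up to $Z+P$ by
\begin{equation}\label{eq:rec}
\lambda_{z+P}=\lambda_z/\beta,\qquad\sigma_{z+P}=\sigma_z/\beta,\qquad\phi_{z+P}=(\phi_z+\sigma_z)/\beta .
\end{equation}
Interpolate linearly at the other integers, and set $\lambda_Y=\phi_Y=M$. Then \eqref{eq:rec} holds for all $0\le z\le Z$, and
\begin{equation}\label{eq:explicit}
\phi_{iP+l}=\beta^{-i}(\phi_l+i\sigma_l).
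\end{equation}
One has $\lambda_z=m/\beta$ for $3n\le z\le P$, $\lambda_z=\beta M$ for $Z\le z\le Z+n$, and $\lambda_{Z+P}=M$. Moreover,
\begin{equation}\label{eq:ends}
\phi_z=\begin{cases}\gamma\lambda_z+(1-\gamma)m&\text{if }0\le z\le3n,\\
\gamma\lambda_z+(1-\gamma)M&\text{if }Z+n\le z\le Y.\end{cases}
\end{equation}
The second line follows from \eqref{eq:explicit} with $(i,l)=(H-1,2n)$, $(H-1,3n)$, $(H,0)$ and $(H,n)$.

The sequence $\phi_z$ is nondecreasing from $m$ to $M$. Indeed, both $\phi_l$ and $\sigma_l$ are nondecreasing for $0\le l\le3n$. Between $iP+3n$ and $(i+1)P$, where $i\le H-1$, equations \eqref{eq:sig} and \eqref{eq:explicit} show that $\phi_z$ changes by $\beta^{-i}(H-1-i)(\sigma''-\sigma'/\beta)\ge0$.

\emph{Step 2: classes and flows.} Introduce empty classes $\sE_z$ for $0\le z\le Z+n$ and full classes $\sF_z$ for $3n<z\le Y$. Their values are, respectively,
\[
b_z=\min\{\phi_z,\beta M\},\qquad a_z=\max\{\beta\phi_z,m\}.
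\]
All the values lie in $[m,\beta M]$. Session $z$ has price $\phi_z$ and contains whichever of $\sE_z$ and $\sF_z$ exist, so \eqref{eq:adm} holds. For $0\le z\le Z$, \eqref{eq:rec} gives $m\le\phi_z<\beta\phi_{z+P}\le\beta M$, and hence
\begin{equation}\label{eq:gap}
b_z=\phi_z,\qquad a_{z+P}=\beta\phi_{z+P}=b_z+\sigma_z .
\end{equation}
Define
\[
w_z=\frac{\phi_z-\phi_{z-1}}{\sigma_{z-1}\sigma_z}\ge0,\qquad1\le z\le Z+P .
\]
By \eqref{eq:rec} and \eqref{eq:gap}, for $1\le z\le Z$,
\begin{equation}\label{eq:w}
\frac{w_{z+P}}{\beta}=\frac{a_{z+P}-a_{z+P-1}}{\sigma_{z-1}\sigma_z}=w_z+\frac1{\sigma_{z-1}}-\frac1{\sigma_z}.
\end{equation}
The flows are the sum of three families.
\begin{enumerate}
\item[(a)] Consider the closed path
\[
\sE_0\to\sF_{3n+1}\to\sF_{3n+2}\to\dots\to\sF_Y\to\sE_{Z+n}\to\dots\to\sE_1\to\sE_0 .
\]
For $0\le z\le Z$, the arcs $\sF_{z+P}\to\sF_{z+P+1}$ and $\sE_{z+1}\to\sE_z$ carry $1/\sigma_z$. The arcs leading from $\sE_0$ to $\sF_P$ carry $1/\sigma_0$, and those leading from $\sF_Y$ to $\sE_{Z+1}$ carry $1/\sigma_Z$.
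\item[(b)] For $1\le z\le Z$, the arc $\sE_z\to\sF_{z+P}$ carries $w_z$, and the opposite arc carries $w_{z+P}/\beta$.
\item[(c)] For $3n<z\le P$, both arcs between $\sE_0$ and $\sF_z$ carry $w_z/\beta$. For $Z<z\le Z+n$, both arcs between $\sE_z$ and $\sF_Y$ carry $w_z$.
\end{enumerate}
Balance at $\sE_z$ and $\sF_{z+P}$, $1\le z\le Z$, is identity \eqref{eq:w}. At the other classes it is immediate.

\emph{Step 3: net injections.} For $0<z<Y$, class $\sE_z$ contributes $-w_z$ to $y_z$ and class $\sF_z$ contributes $w_z$. Thus $y_z\le0$ for $z\le3n$, $y_z=0$ for $3n<z\le Z+n$, and $y_z\ge0$ for $z>Z+n$. Let $\Psi=\sum_z\psi(y_z,\lambda_z)\ge0$. By \eqref{eq:ends} and the definition of $\psi$,
\[
\sum_z\psi(y_z,\phi_z)=\gamma\Psi,\qquad \Off=\Psi+\sum_z\lambda_zy_z .
\]
We compute the last sum by families. The opposite arcs in (c) cancel, because there $\lambda_z=\lambda_0/\beta$ and $\lambda_z=\beta\lambda_Y$, respectively. Family (a) gives $\lambda_Z/\sigma_Z-\lambda_0/\sigma_0$. By \eqref{eq:rec} and \eqref{eq:w}, family (b) gives $\sum_{z=1}^Z\lambda_z(1/\sigma_{z-1}-1/\sigma_z)$. Since $\sigma_z$ is constant on the segments where $\lambda_z$ varies, summation by parts yields
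\[
\sum_z\lambda_zy_z=\sum_{z=1}^Z\frac{\lambda_z-\lambda_{z-1}}{\sigma_{z-1}}
=H\,\frac{B-m}{\sigma'}+(H-1)\,\frac{m/\beta-B}{\sigma''}=\frac{K}{1-\gamma}=\frac\nu\gamma .
\]
Therefore
\begin{equation}\label{eq:onoff}
\Off=\Psi+\nu/\gamma,\qquad\On=\gamma\Psi+\nu\sum_q[d(q)]^+ .
\end{equation}

\emph{Step 4: drifts.} We show that $\sum_q[d(q)]^+=1+O(1/n)$. Notice that $\sigma_z\ge\sigma'$, and that the increments of $\phi_z$ and $\sigma_z$ are $O(1/n)$.

For $1\le z\le Z$, \eqref{eq:gap} and \eqref{eq:w} give
\[
d(\sE_z)=w_z\sigma_z-\frac{\phi_z-\phi_{z-1}}{\sigma_{z-1}}=0,\qquad
d(\sF_{z+P})=\frac{a_{z+P+1}-a_{z+P}}{\sigma_z}-\frac{a_{z+P}-a_{z+P-1}}{\sigma_{z-1}}.
\]
If $n$ does not divide $z$, the last two numerators are equal, and $d(\sF_{z+P})=O(1/n^2)$. At the fewer than $4H$ remaining indices it is $O(1/n)$. These classes contribute $O(1/n)$ in total.

Class $\sF_Y$ has the largest value, so $d(\sF_Y)\le0$. For $Z<z\le Z+n$,
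\[
d(\sE_z)=w_z(\beta M-b_z)-\frac{b_z-b_{z-1}}{\sigma_Z}\le0 .
\]
This is clear if $b_z=\beta M$. Otherwise it follows from $b_z-b_{z-1}=\phi_z-\phi_{z-1}$, from $\beta M-b_z\le\beta M-b_Z=\sigma_Z$, and from $\sigma_{z-1},\sigma_z\ge\sigma_Z$.

Class $\sE_0$ has the smallest value, so $d(\sE_0)\ge0$. For $3n<z\le P$,
\[
d(\sF_z)=\frac{a_{z+1}-a_z}{\sigma_0}-\frac{w_z}{\beta}(a_z-m).
\]
For $z=P$ this is $O(1/n)$. For $z<P$ it is nonnegative. Indeed, this is clear if $a_z=m$. Otherwise it follows from $a_{z+1}-a_z=\beta(\phi_z-\phi_{z-1})$, from $a_z-m\le a_P-m=\sigma_0$, and from $\sigma_{z-1},\sigma_z\ge\sigma_0/\beta$. So, up to $O(1/n)$, the contribution of $\sE_0,\sF_{3n+1},\dots,\sF_P$ is the plain sum of their drifts. In this sum the flows (c) cancel and the flows (a) telescope, leaving
\[
\frac{a_{P+1}-m}{\sigma_0}=1+O(1/n).
\]

All the classes have now been considered. By \eqref{eq:onoff}, $\On=\gamma\,\Off+O(1/n)$ and $\Off\ge\nu/\gamma$. The claim follows for large $n$.

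\emph{The case $H=1$.} Now $Z=n$, and $\sigma''$ is not needed. Define the sequences only for $0\le z\le n$ and $P\le z\le Y$. On these two ranges, the first and the second line of \eqref{eq:ends} hold, respectively. Keep only the classes $\sE_0,\dots,\sE_n$ and $\sF_{P+1},\dots,\sF_Y$. Omit family (c), and close the path (a) with the arcs $\sE_0\to\sF_{P+1}$ and $\sF_Y\to\sE_n$, so that all its arcs carry $1/\sigma'$.

Then $y_z\le0$ on the first range and $y_z\ge0$ on the second. Step~3 gives $\sum_z\lambda_zy_z=(B-m)/\sigma'=\nu/\gamma$, and hence \eqref{eq:onoff}. In Step~4, $d(\sE_0)=(a_{P+1}-m)/\sigma_0$, and the other remaining classes are treated as before. The conclusion is the same.
\end{proof}

\begin{theorem}\label{th:limit}
Let $\beta M>m$ and $\gamma'>\gamma$. There is a community made of one consumer and finitely many producers with identical storage units and no power limits, with the following property. For suitable random profiles, in which $L$, $R$ and $\overline E^c$ are deterministic, and for some $c_1,c_2>0$, every causal controller satisfies
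\[
\Ex[\Gamma]\le\gamma'\,\Ex[\Gamma^*]-c_1T+c_2\qquad\text{for all }T.
\]
This holds even if the controller knows $T$, the law of the profiles, and the entire sequences $L$, $R$ and $\overline E^c$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:realize} to the pattern of Lemma~\ref{lem:pattern}. The three sequences are deterministic, so a controller which knows the law already knows them.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\beta M>m$. The answer to Problem~\ref{pb:main} is $\gamma=\nu/(\nu+K)$, and it is attained by the controller \eqref{eq:control}. The answer is the same if exact community-level forecasts are available for the whole horizon. In particular, for $0<\varepsilon<1$, the fraction $1-\varepsilon$ can be guaranteed if and only if $\nu\ge K(1-\varepsilon)/\varepsilon$.
\end{corollary}
\begin{proof}
The fraction $\gamma$ is guaranteed by Theorem~\ref{th:controller}. If some $\gamma'>\gamma$ were guaranteed, averaging over the profiles of Theorem~\ref{th:limit} would give $\Ex[\Gamma]\ge\gamma'\Ex[\Gamma^*]-c$ for all $T$. This contradicts that theorem for large $T$.
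\end{proof}

\begin{remark}
Exact individual forecasts over a window of fixed length $W$ do not change the answer either. In Lemma~\ref{lem:realize}, insert $W$ periods with no load and no generation just before each period of a session. The window then reveals no future random choice. In the new periods the units can only discharge, and $f_t(y)+\Delta V\le0$ because $v_q\ge\beta m$. The rest of the proof is unchanged.
\end{remark}

\begin{remark}
By \eqref{eq:saving}, a wear cost $\kappa$ per unit of charged energy is equivalent to replacing $c^s$ by $c^s+\kappa/(1-\beta)$ while keeping $k$. The results therefore cover linear wear costs common to all the units.
\end{remark}

\section{Numerical Results}\label{sec:results}
Two examples illustrate the results for $\nu=1$. All the figures come from closed-form expressions.

\subsection{Effect of the efficiency}
Take the tariffs of \cite{zcv}, namely $c^s=0.18$ and $k=0.12$~EUR/kWh. Storage can be profitable for $\eta>0.6^{1/2}\approx0.775$, and the optimal fraction is $1/2$ up to $\eta=0.6^{1/4}\approx0.880$. Further values are listed in Table~\ref{tab:values}.

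\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\eta$ & 0.85 & 0.90 & 0.93 & 0.95\\ \hline
$H$ & 1 & 2 & 3 & 4\\ \hline
$K$ & 1 & 4.40 & 10.26 & 16.09\\ \hline
$\gamma$ & 0.500 & 0.185 & 0.089 & 0.059\\ \hline
\end{tabular}
\vspace{6pt}
\caption{Optimal guaranteed fraction of the hindsight saving}\label{tab:values}
\end{table}

At the efficiency $\eta=0.9$ used in \cite{zcv}, the target curve \eqref{eq:theta} is the polygonal line through
\[
(0.180,\,1),\qquad(0.197,\,0.546),\qquad(0.222,\,0.454),\qquad(0.243,\,0).
\]
These four points specify the controller for any number of members. The fraction falls across the table because more efficient units make longer chains of transfers profitable, and choosing these chains well requires foresight.

\subsection{A community with two producers}
The communities of Theorem~\ref{th:limit} are very large, but community-level forecasts are already insufficient with two producers having $C_1=C_2=1$. In period $0$, both generate $1$ and the load is $1$. In period $1$, there is no load, and one producer, chosen by a fair coin, generates $1$. In period $2$, the load is $2\beta$ and there is no generation.

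With foresight, one first fills the unit which will not generate in period $1$, and the saving is $2(\beta M-m)$. A causal controller which stores a total $x$ in period $0$ holds at most $1+x/2$ on average after period $1$. By \eqref{eq:saving},
\[
\Ex[\Gamma]\le(\beta M-m)(1+x/2)-k[x-1]^+\le\tfrac32(\beta M-m).
\]
At least a quarter of the saving is lost, although $L$, $R$ and $\overline E^c$ are known exactly.

\section{Conclusions}\label{sec:conclusion}
For incentive-based RECs with finite storage units, constant tariffs and a common efficiency, we have found the exact fraction of the hindsight saving that causal control can guarantee. It is attained by a controller which needs one piecewise linear curve and one internal price per period. Exact forecasts of the community-level profiles do not improve this guarantee, because the saving also depends on which members generate.

The result is a worst-case statement over all communities and profiles. Its tightness is proved with very large fleets and irregular generation, so small communities with strongly correlated members may do much better. The optimal fraction for a fixed number of units remains open, as do the cases of unequal efficiencies and of joint optimization with the prosumers' own consumption.

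\end{document}
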